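\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{step}{Step}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\id}{\mathds{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}

\title[Quasi-factorization with a quantum boundary]{Quasi-factorization of the relative entropy conditioned on a quantum boundary}
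\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Capel, Lucia and P\'erez-Garc\'ia bounded the relative entropy by two conditional relative entropies, with an error linear in the correlations of the reference state. Such an inequality survives conditioning on a classical boundary. We ask what it costs to condition on a quantum one.

Suppose that the first region is decoupled from the second region and the boundary up to a relative error $\eps\le 1/4$ in operator order, and that the conditional Hamiltonian of the second region has norm at most $\kappa$, with $\kappa\ge2$. We prove that the worst-case constant, over all finite dimensions, is of order $1+\kappa/\log(1/\eps)$, and that it tends to one if and only if $\kappa/\log(1/\eps)\to0$. Three qubits already exclude any error that is a power of $\eps$, and any continuous error that vanishes on Markov chains. We also prove a bound of optimal order for strongly correlated states. It gives conditional log-Sobolev constants for the heat-bath dynamics that are uniform in the surrounding volume, for finite-range Hamiltonians with bounded imaginary-time evolution. Without that hypothesis, the underlying factorization can fail in two dimensions.
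\end{abstract}

\maketitle

\section{Introduction}

Entropy inequalities for classical spin systems are often proven by cutting a region into two overlapping pieces and iterating. The tool for each cut is the quasi-factorization of the entropy \cite{cesi,dpp}. After the first cut, it has to be applied with the spins outside the region held fixed. This costs nothing, since a conditioned probability measure is again a probability measure.

In \cite{clp}, Capel, Lucia and P\'erez-Garc\'ia introduced the \emph{conditional relative entropy} $D_X(\rho\|\sigma)=D(\rho\|\sigma)-D(\rho_{X^c}\|\sigma_{X^c})$ and proved a quantum version of the first cut \cite[Theorem 5]{clp}: on $\HH_{ABC}$,
\begin{equation}\label{eq:clp}
(1-2\eps)\,D(\rho\|\sigma)\le D_{AB}(\rho\|\sigma)+D_{BC}(\rho\|\sigma)
\end{equation}
whenever $\pm(\sigma_{AC}-\sigma_A\otimes\sigma_C)\le\eps\,\sigma_A\otimes\sigma_C$. A later cut involves a fourth system $R$, the boundary, which is never traced out, and calls for an inequality
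\begin{equation}\label{eq:cqf}\tag{QF-Cond}
\boxed{D_{ABC}(\rho\|\sigma)\le K\big(D_{AB}(\rho\|\sigma)+D_{BC}(\rho\|\sigma)\big)\quad\text{on }\HH_{ABCR}.}
\end{equation}
Assume now that $\pm(\sigma_{ACR}-\sigma_A\otimes\sigma_{CR})\le\eps\,\sigma_A\otimes\sigma_{CR}$. If $\eps=0$, strong subadditivity gives $K=1$. If $\rho$ and $\sigma$ are block diagonal in a common basis of $R$, averaging \eqref{eq:clp} over the blocks gives $K=1+O(\eps)$. Our question is: \emph{what replaces the error $O(\eps)$ when the boundary is quantum?}

The answer is governed by the ratio
\[
\theta=\frac{\kappa}{\log(1/\eps)},\qquad\text{where }\ \norm{\log\sigma_{CR}-\log\sigma_R}_\infty\le\kappa .
\]
For $\eps\le1/4$ and $\kappa\ge2$, we show that the best constant valid for all such states satisfies
\begin{equation}\label{eq:main}
1+\frac{\theta}{4}\ \le\ K\ \le\ \bigg(\frac{1+7\sqrt\theta}{1-\sqrt{2\eps}}\bigg)^2 .
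\end{equation}
Thus, for fixed $\kappa$, the constant tends to one with $\eps$, uniformly in the dimensions of $A$, $B$ and $R$, but only logarithmically. For fixed $\eps$, it is unbounded in $\kappa$. The two sides of \eqref{eq:main} agree up to a universal factor. For small $\theta$ we do not determine the order of $K-1$, which lies between $\theta$ and $\sqrt\theta$. We also show that conditional independence of $A$ and $C$ given $R$, which is the usual classical hypothesis, is not stable: $K$ is discontinuous at some classical Markov chains on three bits, with arbitrarily large jumps.

Several related inequalities are known; see \cite{review} for a recent survey. Multiplicative bounds were obtained in \cite{bcr,laracuente,gaorouze} with the relative entropy to the image of a true conditional expectation in place of $D_X$. For $D_X$ itself, a version of \eqref{eq:cqf} with an additive error is used in \cite{cgkr}. The inequality $D_X\le f_X\sum_{x\in X}D_x$, with $f_X$ independent of the total volume, was isolated as a hypothesis in \cite[Assumption 2]{bclpr}. Global modified log-Sobolev inequalities for non-commuting Hamiltonians have recently been proven in \cite{cps,ggw,cdl}. Closest to us, Gao, Guo and Wang refine bounded blocks of a spin chain into single sites, starting from a two-set estimate under lower bounds on the reference state \cite[Appendix E]{ggw}. We therefore do not claim as new that such lower bounds give some finite $K$, nor the case of bounded blocks in one dimension. To our knowledge, neither bound in \eqref{eq:main} was known.

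The text is arranged in the following way. Section \ref{sec:prelim} fixes notation and recalls two integral formulas for the relative entropy. Section \ref{sec:four} studies a function of four operators whose symmetry lets us use both formulas together. In Section \ref{sec:qf} we prove \eqref{eq:main}, the discontinuity at Markov chains, and a bound of optimal order for strongly correlated states. In Section \ref{sec:lattice} we apply the latter to the conditional log-Sobolev constant of \cite{clp}, for finite-range Hamiltonians with bounded imaginary-time evolution, and we give a two-dimensional example showing that the factorization can fail without this hypothesis.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All Hilbert spaces are finite dimensional, $d_X=\dim\HH_X$, and logarithms are natural. Subscripts on operators denote marginals, and tensor factors equal to $\id$ are often omitted. We write $W_+$ for the positive part of a Hermitian operator, and $\NN_X$ for the algebra of operators acting trivially on $X$. For $\tau>0$, the derivative of the logarithm at $\tau$ is
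\[
\TT_\tau(W)=\int_0^\infty(\tau+t)^{-1}W(\tau+t)^{-1}\,dt .
\]
It is self-adjoint for the Hilbert--Schmidt product, and $\TT_\tau(\tau)=\id$.

\subsection{Conditional relative entropy}

We will need unnormalized operators. For $\rho\ge0$ and $\sigma>0$, let
\[
D(\rho\|\sigma)=\tr[\rho(\log\rho-\log\sigma)]-\tr\rho+\tr\sigma .
\]
This function is non-negative, continuous, jointly homogeneous of degree one, and does not increase under partial traces. The last two terms cancel in $D_X(\rho\|\sigma)=D(\rho\|\sigma)-D(\rho_{X^c}\|\sigma_{X^c})$.

\begin{prop}\label{prop:basic}
Let $\sigma$ be a full-rank state, $\rho,N\ge0$, and $\kappa=\norm{\log\sigma-\log\sigma_{X^c}}_\infty$.
\begin{enumerate}
\item For disjoint $X,Y$, we have $D_{XY}(\rho\|\sigma)=D_X(\rho\|\sigma)+D_Y(\rho_{X^c}\|\sigma_{X^c})$, and both terms are non-negative.
\item $\log d_X\le\kappa$ and $\sigma_X\ge e^{-\kappa}\id$.
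\item If $Y\subseteq X$, then $D_Y(\rho+N\|\sigma)\le D_Y(\rho\|\sigma)+2\kappa\tr N$.
\end{enumerate}
\end{prop}

\begin{proof}
Item (1) follows from the definition and data processing. For any state $\varphi$ on $X$,
\[
0\le D(\varphi\|\sigma_X)\le D(\varphi\otimes\sigma_{X^c}\|\sigma)\le\kappa+\tr[\varphi\log\varphi].
\]
Taking $\varphi$ maximally mixed, and then an eigenstate of $\sigma_X$, gives (2). The function $D_Y(\cdot\|\sigma)$ is homogeneous, and convex by concavity of the conditional entropy \cite{liebruskai}. Hence it is subadditive. Since the conditional entropy of $X$ in any state is at least $-\log d_X$, we have $D_Y(N\|\sigma)\le D_X(N\|\sigma)\le(\log d_X+\kappa)\tr N$, which gives (3).
\end{proof}

\subsection{Two integral formulas}\label{subsec:formulas}

The first formula is a form of the variational expression of Pusz--Woronowicz and Kosaki \cite{pw,kosaki}. For $\rho,\sigma>0$ and $t>0$, consider
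\begin{align*}
k_t(W;\rho,\sigma)&=t\tr[(\id-W)\rho(\id-W)^*]+\tr[W^*\sigma W],\\
\langle V,W\rangle_{t,\rho,\sigma}&=t\tr[V^*W\rho]+\tr[V^*\sigma W].
\end{align*}
The minimizer $Z_t=Z_t(\rho,\sigma)$ of $k_t$ is the unique solution of $\sigma Z_t+tZ_t\rho=t\rho$, and
\begin{equation}\label{eq:square}
k_t(W;\rho,\sigma)=k_t(Z_t;\rho,\sigma)+\norm{W-Z_t}^2_{t,\rho,\sigma}.
\end{equation}
Moreover,
\begin{equation}\label{eq:kosaki}
D(\rho\|\sigma)=\int_0^\infty\Big[k_t\big(\tfrac{t}{1+t}\id;\rho,\sigma\big)-k_t(Z_t;\rho,\sigma)\Big]\frac{dt}{t^2}.
\end{equation}
Indeed, after taking matrix elements between eigenvectors of $\sigma$ on the left and of $\rho$ on the right, this reduces to $\int_0^\infty\frac{(a-b)^2\,dt}{(1+t)^2(ta+b)}=a\log\frac ab-a+b$.

For continuous families $V=(V_t)$ and $W=(W_t)$ that are $O(t)$ at $0$ and $O(1/t)$ at $\infty$, we set
\[
\langle V,W\rangle_{\rho,\sigma}=\int_0^\infty\langle V_t,W_t\rangle_{t,\rho,\sigma}\,\frac{dt}{t^2}.
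\]
Since $Z_t=O(t)$ at $0$ and $\id-Z_t=O(1/t)$ at $\infty$, the difference of two families of minimizers is of this type.

The second formula is due to Frenkel \cite{frenkel}; see also \cite{ht}. Define
\[
E_\gamma(\rho\|\sigma)=\begin{cases}\tr(\gamma\sigma-\rho)_+,&0<\gamma<1,\\ \tr(\rho-\gamma\sigma)_+,&\gamma\ge1.\end{cases}
\]
After a change of variables, Frenkel's theorem states that, for all $\rho,\sigma>0$,
\begin{equation}\label{eq:frenkel}
D(\rho\|\sigma)=\int_0^\infty E_\gamma(\rho\|\sigma)\,\frac{d\gamma}{\gamma}.
\end{equation}
As $\tr W_+=\max_{0\le P\le\id}\tr[PW]$, each $E_\gamma$ is jointly convex and does not increase under partial traces. For $I=[p,q]$ with $0<p\le1\le q$, we split $D=D^I+T^I$, where $D^I$ is the integral \eqref{eq:frenkel} over $I$ and the \emph{tail} $T^I$ is the integral over its complement. If $p\sigma\le\rho\le q\sigma$, then $T^I(\rho\|\sigma)=0$.

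\section{A symmetric extension of the conditional relative entropy}\label{sec:four}

The proof of the upper bound in \eqref{eq:main} perturbs $\sigma_A\otimes\rho_{A^c}$ into an operator that is no longer a product. We therefore extend $D_A$ to a function of four independent operators.

\begin{definition}
For $\rho,\sigma,\omega,\tau>0$, let
\[
\BB(\rho,\sigma;\omega,\tau)=\tr[\rho(\log\rho-\log\sigma-\log\omega+\log\tau)]-\tr\rho+\tr[\sigma\,\TT_\tau(\omega)].
\]
\end{definition}

The differential of $D$ at $(\omega,\tau)$ is the linear functional
\[
\ell_{\omega,\tau}(V,W)=\tr[V(\log\omega-\log\tau)]+\tr[W(\id-\TT_\tau(\omega))].
\]
Thus $\BB$ is the Bregman divergence of $D$ in both arguments jointly. It is unchanged when $\sigma$ and $\omega$ are swapped, so it can be read in two ways:
\begin{equation}\label{eq:sym}
\BB(\rho,\sigma;\omega,\tau)=D(\rho\|\sigma)-\ell_{\omega,\tau}(\rho,\sigma)=D(\rho\|\omega)-\ell_{\sigma,\tau}(\rho,\omega).
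\end{equation}
We will apply \eqref{eq:kosaki} to the first expression and \eqref{eq:frenkel} to the second. Item (2) of the next lemma is essentially the resolvent identity behind \cite{cv}; other exact formulas for $D_X$ appear in \cite{yang}.

\begin{lemma}\label{lem:squares}
Let $\rho,\sigma,\omega,\tau>0$, and write $Z^X(\rho,\sigma)=\id_X\otimes Z(\rho_{X^c},\sigma_{X^c})$.
\begin{enumerate}
\item If $\omega=\sigma_A\otimes\rho_{A^c}$ and $\tau=\sigma_A\otimes\sigma_{A^c}$, then $\BB(\rho,\sigma;\omega,\tau)=D_A(\rho\|\sigma)$.
\item $Z_t^X(\rho,\sigma)$ is the orthogonal projection of $Z_t(\rho,\sigma)$ onto $\NN_X$ for $\langle\cdot,\cdot\rangle_{t,\rho,\sigma}$, and
\[
D_X(\rho\|\sigma)=\norm{Z(\rho,\sigma)-Z^X(\rho,\sigma)}^2_{\rho,\sigma}.
\]
\item $\BB(\rho,\sigma;\omega,\tau)=\norm{Z(\rho,\sigma)-Z(\omega,\tau)}^2_{\rho,\sigma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Here $\log\omega-\log\tau=\log\rho_{A^c}-\log\sigma_{A^c}$. Differentiating $\log(\tau+s\omega)$ at $s=0$ gives $\TT_\tau(\omega)=\id_A\otimes\TT_{\sigma_{A^c}}(\rho_{A^c})$, so $\tr[\sigma\TT_\tau(\omega)]=\tr\rho$.

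(2) The restriction of $k_t(\cdot\,;\rho,\sigma)$ to $\NN_X$ is $k_t(\cdot\,;\rho_{X^c},\sigma_{X^c})$, and is minimized at $Z^X_t$. By \eqref{eq:square}, this is the point of $\NN_X$ closest to $Z_t$. The formula follows by subtracting two instances of \eqref{eq:kosaki}.

(3) Replace $Z_t(\rho,\sigma)$ by $Z_t(\omega,\tau)$ in the right-hand side of \eqref{eq:kosaki}. The integral converges and defines a linear functional $\lambda$ of $(\rho,\sigma)$. By \eqref{eq:square},
\[
D(\rho\|\sigma)-\lambda(\rho,\sigma)=\norm{Z(\rho,\sigma)-Z(\omega,\tau)}^2_{\rho,\sigma}.
\]
The smooth function $D-\lambda$ is non-negative and vanishes at $(\omega,\tau)$, so its differential vanishes there. Hence $\lambda=\ell_{\omega,\tau}$.
\end{proof}

The first reading of \eqref{eq:sym} yields an approximate data processing inequality for $\BB$, provided that both $\rho\approx\omega$ and $\sigma\approx\tau$ in operator order. From now on, a prime denotes the partial trace over a subsystem $C$.

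\begin{lemma}\label{lem:angle}
If $\pm(\rho-\omega)\le\delta\omega$ and $\pm(\sigma-\tau)\le\delta\tau$ with $\delta<1$, then
\[
\sqrt{\BB(\rho',\sigma';\omega',\tau')}\le\sqrt{\BB(\rho,\sigma;\omega,\tau)}+\frac{\delta}{\sqrt{1-\delta}}\sqrt{D_C(\omega\|\tau)} .
\]
\end{lemma}

\begin{proof}
Put
\[
a=Z^C(\rho,\sigma)-Z^C(\omega,\tau),\quad z=Z(\rho,\sigma)-Z(\omega,\tau),\quad v=Z(\omega,\tau)-Z^C(\omega,\tau).
\]
By Lemma \ref{lem:squares}, the square roots of the three divergences in the statement are $\norm a_{\rho,\sigma}$, $\norm z_{\rho,\sigma}$ and $\norm v_{\omega,\tau}$. The family $a$ takes values in $\NN_C$, and $z+v-a=Z(\rho,\sigma)-Z^C(\rho,\sigma)$. Therefore $\langle a,z+v-a\rangle_{\rho,\sigma}=0$ and $\langle a,v\rangle_{\omega,\tau}=0$, which gives
\[
\norm a^2_{\rho,\sigma}=\langle a,z\rangle_{\rho,\sigma}+\big(\langle a,v\rangle_{\rho,\sigma}-\langle a,v\rangle_{\omega,\tau}\big).
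\]
By hypothesis, the difference of the two Hermitian forms lies between $\pm\delta\langle\cdot,\cdot\rangle_{\omega,\tau}$. So the bracket has modulus at most $\delta\norm a_{\omega,\tau}\norm v_{\omega,\tau}$, and $\norm a_{\omega,\tau}\le(1-\delta)^{-1/2}\norm a_{\rho,\sigma}$. The Cauchy--Schwarz inequality for the first term finishes the proof.
\end{proof}

The second reading bounds the extent to which $\rho\approx\omega$ can fail.

\begin{lemma}\label{lem:tail}
If $p\tau\le\sigma\le q\tau$ with $0<p\le1\le q$, then $T^{[p,q]}(\rho\|\omega)\le\BB(\rho,\sigma;\omega,\tau)$ for all $\rho,\omega>0$.
\end{lemma}

\begin{proof}
Let $I$ contain $[p,q]$ in its interior. The convex function $D^I$ coincides with $D$ in a neighbourhood of $(\sigma,\tau)$. It therefore lies above the tangent plane of $D$ at that point, which is $\ell_{\sigma,\tau}$ by homogeneity. By \eqref{eq:sym}, $\BB\ge D(\rho\|\omega)-D^I(\rho\|\omega)=T^I(\rho\|\omega)$. Now let $I$ decrease to $[p,q]$.
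\end{proof}

\section{Quasi-factorization with a quantum boundary}\label{sec:qf}

\begin{definition}
Let $\sigma$ be a full-rank state on $\HH_{ACR}$, with $d_A,d_C\ge2$. We denote by $K(\sigma)$ the smallest $K\in[0,\infty]$ such that
\[
D_{AC}(\rho\|\sigma)\le K\big(D_A(\rho\|\sigma)+D_C(\rho\|\sigma)\big)
\]
for every state $\rho$. With $\tau=\sigma_A\otimes\sigma_{CR}$, we also set
\[
\eps(\sigma)=\norm{\tau^{-1/2}\sigma\tau^{-1/2}-\id}_\infty,\qquad\kappa_X(\sigma)=\norm{\log\sigma_{XR}-\log\sigma_R}_\infty\quad(X=C,\,AC).
\]
\end{definition}

By continuity and homogeneity, $K(\sigma)$ is the same whether $\rho$ ranges over full-rank states or over all positive semidefinite operators.

\begin{remark}\label{rem:overlap}
Nothing is lost by omitting the overlap $B$. By Proposition \ref{prop:basic}(1), each of $D_{ABC}$, $D_{AB}$, $D_{BC}$ equals $D_B$ plus, respectively, $D_{AC}$, $D_A$, $D_C$ evaluated on the marginals on $ACR$. Hence \eqref{eq:cqf} holds for every $K\ge\max\{1,K(\sigma_{ACR})\}$.
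\end{remark}

\subsection{Quasi-factorization for weakly correlated states}

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1/4$, and let $\sigma$ be a full-rank state on $\HH_{ACR}$ with $\eps(\sigma)\le\eps$ and $\kappa_C(\sigma)\le\kappa$. Then, with $\theta=\kappa/\log(1/\eps)$,
\[
K(\sigma)\le\bigg(\frac{1+7\sqrt\theta}{1-\sqrt{2\eps}}\bigg)^2 .
\]
\end{theorem}

Fix a full-rank state $\rho$, and write $D_X=D_X(\rho\|\sigma)$ and $L=\log(1/\eps)$. Let
\[
\omega=\sigma_A\otimes\rho_{CR},\qquad\tau=\sigma_A\otimes\sigma_{CR},\qquad G=D_A(\rho_{AR}\|\sigma_{AR}).
\]
By Lemma \ref{lem:squares}(1) and Proposition \ref{prop:basic}(1),
\begin{equation}\label{eq:G}
D_A=\BB(\rho,\sigma;\omega,\tau),\qquad G=\BB(\rho',\sigma';\omega',\tau'),\qquad D_{AC}=G+D_C .
\end{equation}
Lemma \ref{lem:angle} would bound $G$ if $\rho$ were close to $\omega$. We force this by adding the same positive operator $N$ to both. The trace of $N$ can be large compared with $D_A$, but at precision $\delta$ it only enters through $\delta^2\tr N$. The proof has three steps.

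\begin{step}\label{step:1}
There exist $\delta\in[\eps,\sqrt\eps]$ and $N\ge0$ such that
\[
\pm(\rho-\omega)\le\delta(\omega+N),\qquad\delta^2\tr N\le\frac{3D_A}{L}.
\]
\end{step}

\begin{proof}
For $u\in[\eps,\sqrt\eps]$, let $P_u=(\rho-(1+u)\omega)_++((1-u)\omega-\rho)_+$. Then $\pm(\rho-\omega)\le u\omega+P_u$. Apply Lemma \ref{lem:tail} with $[p,q]=[1-\eps,1+\eps]$. Since $1\pm u\le3/2$, it gives
\[
\int_\eps^{\sqrt\eps}\tr P_u\,du\le\frac32\,D_A .
\]
As $\int_\eps^{\sqrt\eps}du/u=L/2$, some $\delta$ in this interval satisfies $\delta\tr P_\delta\le3D_A/L$. Take $N=P_\delta/\delta$.
\end{proof}

Set $\hat\rho=\rho+N$, $\hat\omega=\omega+N$, and
\[
\hat\BB=\BB(\hat\rho,\sigma;\hat\omega,\tau),\qquad\hat\BB'=\BB(\hat\rho',\sigma';\hat\omega',\tau').
\]

\begin{step}\label{step:2}
Let $I=[1-\delta,1+\delta]$, $T=T^I(\rho\|\omega)$ and $\eta=4D_A/L$. Then
\[
\hat\BB\le D_A-T+\eta,\qquad\hat\BB'\ge G-T-\eta .
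\]
\end{step}

\begin{proof}
Adding $sN$, with $s\ge0$, to both arguments of $E_\gamma$ subtracts $s|\gamma-1|N$ from the operator whose positive part is taken. So $E_\gamma$ decreases, by at most $s|\gamma-1|\tr N$. Since $\delta\le1/2$,
\[
\tr N\int_I|\gamma-1|\,\frac{d\gamma}\gamma=-\log(1-\delta^2)\tr N\le\tfrac43\,\delta^2\tr N\le\eta .
\]
Hence, for all $V,W>0$,
\begin{equation}\label{eq:dilute}
-s\eta\le D^I(V+sN\|W+sN)-D^I(V\|W)\le0 .
\end{equation}
Because $\delta\ge\eps$, we have $D^I=D$ on the pairs $(\sigma+sN,\tau+sN)$. Differentiating \eqref{eq:dilute} at $s=0$ thus gives $-\eta\le\ell_{\sigma,\tau}(N,N)\le0$. By Step \ref{step:1}, we also have $D^I=D$ on the pair $(\hat\rho,\hat\omega)$. All these statements hold for the primed operators too, as the partial trace preserves operator inequalities and traces. The second expression in \eqref{eq:sym} now yields
\begin{align*}
\hat\BB&=D^I(\hat\rho\|\hat\omega)-\ell_{\sigma,\tau}(\rho,\omega)-\ell_{\sigma,\tau}(N,N)\\
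&\le D^I(\rho\|\omega)-\ell_{\sigma,\tau}(\rho,\omega)+\eta=D_A-T+\eta,\\[2pt]
\hat\BB'&=D^I(\hat\rho'\|\hat\omega')-\ell_{\sigma',\tau'}(\rho',\omega')-\ell_{\sigma',\tau'}(N',N')\\
&\ge D^I(\rho'\|\omega')-\eta-\ell_{\sigma',\tau'}(\rho',\omega')=G-T^I(\rho'\|\omega')-\eta .
\end{align*}
Finally, $T^I(\rho'\|\omega')\le T$ by data processing for each $E_\gamma$.
\end{proof}

The tail $T$ need not be small, but it cancels between the two estimates.

\begin{step}\label{step:3}
We have $\sqrt G\le(1+7\sqrt\theta)\sqrt{D_A}+\sqrt{2\eps D_{AC}}$.
\end{step}

\begin{proof}
Let $w=\frac{\delta^2}{1-\delta}D_C(\hat\omega\|\tau)$. By Step \ref{step:1}, Lemma \ref{lem:angle} applies to $(\hat\rho,\sigma;\hat\omega,\tau)$. Together with Step \ref{step:2}, it gives
\[
G\le T+\eta+\hat\BB+2\sqrt{\hat\BB w}+w\le\big(\sqrt{D_A+2\eta}+\sqrt w\big)^2 .
\]
Note that $D_C(\omega\|\tau)=D_C(\rho_{CR}\|\sigma_{CR})\le D_{AC}$ and $\log\tau-\log\tau'=\log\sigma_{CR}-\log\sigma_R$. By Proposition \ref{prop:basic}(3) and Step \ref{step:1},
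\[
w\le2\delta^2\big(D_{AC}+2\kappa\tr N\big)\le2\eps D_{AC}+12\,\theta D_A .
\]
Also $2\eta=8D_A/L\le12\,\theta D_A$, since $\kappa\ge\log2>2/3$. The claim follows from subadditivity of the square root and $2\sqrt{12}<7$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{eq:G}, Step \ref{step:3} and the triangle inequality in $\mathbb R^2$,
\[
\sqrt{D_{AC}}=\sqrt{G+D_C}\le(1+7\sqrt\theta)\sqrt{D_A+D_C}+\sqrt{2\eps}\,\sqrt{D_{AC}} .
\]
Moving the last term to the left and squaring gives the result.
\end{proof}

\subsection{The logarithmic error is necessary}

Neither $\kappa$ nor the logarithm appears in the classical inequality. The next result shows that both are unavoidable.

\begin{theorem}\label{thm:lower}
For every $0<\eps\le1/4$ and $\kappa\ge2$, there is a full-rank state $\sigma$ on three qubits $A,C,R$ with $\eps(\sigma)\le\eps$, $\kappa_C(\sigma)\le\kappa$ and
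\[
K(\sigma)\ge1+\frac{\kappa}{4\log(1/\eps)} .
\]
\end{theorem}

\begin{proof}
We let $A$ control a small rotation of the boundary. Fix a strictly positive probability vector $(\mu_0,\mu_1)$, numbers $r_0,r_1>0$, and $x\in(0,1)$. Put $\bar r=\sum_c\mu_cr_c$ and $q=(1+\bar r)^{-1}$. Define two states on $CR$ and two unitaries on $R$ by
\begin{gather*}
\tilde\rho=\sum_c\mu_c\proj c\otimes\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
\tilde\sigma=q\sum_c\mu_c\proj c\otimes\begin{pmatrix}1&0\\0&r_c\end{pmatrix},\\
U_a=\begin{pmatrix}\sqrt{1-x}&-(-1)^a\sqrt x\\(-1)^a\sqrt x&\sqrt{1-x}\end{pmatrix},\qquad a=0,1.
\end{gather*}
Let $\rho=\frac12\sum_a\proj a\otimes U_a\tilde\rho U_a^*$ and $\sigma=\frac12\sum_a\proj a\otimes U_a\tilde\sigma U_a^*$.

By unitary invariance, $D(\rho\|\sigma)=D(\rho_{AR}\|\sigma_{AR})=-\log q$, so $D_C(\rho\|\sigma)=0$. Tracing out $A$ removes the off-diagonal entries. In the block $c$, the diagonals of $\rho_{CR}$ and $\sigma_{CR}$ are
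\[
\mu_c\,(1-x,\ x)\qquad\text{and}\qquad q\mu_c\,\big(1-x+xr_c,\ x+(1-x)r_c\big).
\]
It follows that $D_A(\rho\|\sigma)=\sum_c\mu_cg(r_c)$ and $D_{AC}(\rho\|\sigma)=g(\bar r)$, where
\[
g(r)=(1-x)\log\Big(1+\frac{xr}{1-x}\Big)+x\log\Big(1+\frac{(1-x)r}{x}\Big).
\]
The operator $\sigma-\sigma_A\otimes\sigma_{CR}$ consists precisely of the off-diagonal entries. Thus
\begin{equation}\label{eq:example}
K(\sigma)\ge\frac{g(\bar r)}{\sum_c\mu_cg(r_c)},\qquad
\eps(\sigma)^2=\max_c\frac{x(1-x)(1-r_c)^2}{(1-x+xr_c)(x+(1-x)r_c)} .
\end{equation}

Now let $L=\log(1/\eps)$, $h=e^{-\kappa}$ and $k=\log\frac{1-h}h$. Choose
\[
(\mu_0,\mu_1)=(1-h,h),\qquad(w_0,w_1)=\eps^{-2}(1,e^{2k}),\qquad r_c=x(w_c-1),
\]
so that $\bar w=\sum_c\mu_cw_c=\eps^{-2}e^k$, and let $x\to0$. Then $\eps(\sigma)\to\eps$. Under $\sigma_{CR}$, the law of $C$ given $R=0$ tends to $(1-h,h)$, and its law given $R=1$ tends to $(\mu_cw_c/\bar w)_c=(h,1-h)$. Hence $\kappa_C(\sigma)\to\kappa$. Finally, $g(r_c)/x\to\log w_c$ and $g(\bar r)/x\to\log\bar w$, so the lower bound in \eqref{eq:example} tends to
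\[
\frac{2L+k}{2L+2hk}=1+\frac{(1-2h)k}{2L+2hk}\ge1+\frac{0.72\cdot0.92\,\kappa}{2.4\,L}>1+\frac\kappa{4L}.
\]
Here we used $1-2h\ge0.72$, $k\ge0.92\kappa$ and $hk\le2e^{-2}\le L/5$. Since the last inequality is strict, we may run the construction with slightly smaller $\eps$ and $\kappa$, and then take $x$ small.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower}, together with Remark \ref{rem:overlap}, prove \eqref{eq:main}. As $\kappa\ge2$, the condition $\theta\to0$ forces $\eps\to0$, and we obtain the following.

\begin{cor}
For $0<\eps\le1/4$ and $\kappa\ge2$, let $K^*(\eps,\kappa)$ be the supremum of $K(\sigma)$ over all finite dimensions and all full-rank $\sigma$ with $\eps(\sigma)\le\eps$ and $\kappa_C(\sigma)\le\kappa$. Then $K^*(\eps,\kappa)$ is within a universal factor of $1+\kappa/\log(1/\eps)$, and it tends to $1$ if and only if $\kappa/\log(1/\eps)\to0$.
\end{cor}

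\begin{remark}
The logarithm is not caused by small eigenvalues of $\sigma$. Keep $\mu$ and $r_0\ne r_1$ fixed in \eqref{eq:example}, and let $x\to0$. Then $\sigma$ converges to a full-rank state, $\eps(\sigma)$ is of order $\sqrt x$, and
\[
K(\sigma)\ge1+\frac{\log\bar r-\sum_c\mu_c\log r_c+o(1)}{\log(1/x)} .
\]
\end{remark}

\subsection{States close to a Markov chain}

Suppose that $\sigma$ is a Markov chain $A\leftrightarrow R\leftrightarrow C$, that is, $\log\sigma+\log\sigma_R=\log\sigma_{AR}+\log\sigma_{CR}$. Then $D_A+D_C-D_{AC}=I_\rho(A:C|R)\ge0$, so $K(\sigma)\le1$. One might hope for a version of Theorem \ref{thm:upper}, with however slow a rate, in which $\eps$ measures the distance to this larger class. There is none.

\begin{theorem}\label{thm:markov}
For every $M>0$ there is a continuous family $\sigma^s$ of full-rank states on three qubits such that $\sigma^0$ is a classical Markov chain $A\leftrightarrow R\leftrightarrow C$ and $K(\sigma^s)>M$ for all small $s\neq0$. In particular, the inequality $(1-\xi(\sigma))D_{AC}\le D_A+D_C$ cannot hold for all full-rank three-qubit states with a continuous function $\xi$ that vanishes on Markov chains.
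\end{theorem}

\begin{proof}
Let $\mu=(1-h,h)$ and $\nu=(h,1-h)$, with $0<h<1/2$. For small $s$, set
\[
\sigma^s=\frac12\sum_{a,c}\proj{ac}\otimes\begin{pmatrix}\mu_a\mu_c&s\,\nu_a\nu_c\\s\,\nu_a\nu_c&\nu_a\nu_c\end{pmatrix},\qquad
\rho=\sum_{a,c}\mu_a\mu_c\proj{ac}\otimes\proj0 .
\]
For $u,v>0$, the resolvent expansion of the logarithm gives
\[
u\log u-u\,\langle0|\log\begin{pmatrix}u&sv\\sv&v\end{pmatrix}|0\rangle
=\int_0^\infty\frac{s^2v^2u\,dt}{(u+t)^2(v+t)}+O(s^4)=s^2v\,\phi(u/v)+O(s^4),
\]
where $\phi(z)=\int_0^\infty(1+t)^{-2}(1+zt)^{-1}dt$. The function $\phi$ is continuous on $[0,\infty)$, takes values in $(0,1]$, and satisfies $\phi(0)=1$ and $\phi(1)=1/2$.

Keep $R$ and $j$ of the two systems $A,C$. The relative entropy of the corresponding marginals of $\rho$ and $\sigma^s$ is then $\log2+s^2m_j+O(s^4)$, with
\[
m_0=\frac12,\qquad m_1=\sum_a\nu_a\,\phi\Big(\frac{\mu_a}{\nu_a}\Big),\qquad m_2=\sum_{a,c}\nu_a\nu_c\,\phi\Big(\frac{\mu_a\mu_c}{\nu_a\nu_c}\Big).
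\]
Hence $D_{AC}=s^2(m_2-m_0)+O(s^4)$ and $D_A=D_C=s^2(m_2-m_1)+O(s^4)$. As $h\to0$, both $m_1$ and $m_2$ tend to $1$. It suffices to fix $h$ with $m_2-m_0>2M(m_2-m_1)$.
\end{proof}

\subsection{Quasi-factorization for strongly correlated states}

We now drop the smallness assumption. Every full-rank state satisfies the hypothesis of the next theorem for some $p$.

\begin{theorem}\label{thm:doeblin}
Let $\sigma$ be a full-rank state on $\HH_{ACR}$ with $\sigma\ge p\,\sigma_A\otimes\sigma_{CR}$, where $0<p\le1$. Then
\[
K(\sigma)\le\frac{64\,\kappa_{AC}(\sigma)}{p}.
\]
\end{theorem}

\begin{proof}
We keep the notation of \eqref{eq:G}, and put $\kappa=\kappa_{AC}(\sigma)$ and $b=p/2$.

\emph{Regularization.} Let $P=(b\omega-\rho)_+$. Restricting the tail in Lemma \ref{lem:tail} to $\gamma\in[b,p]$ gives $(\log2)\tr P\le D_A$. Define
\[
N=P+\frac b{1-b}\,\sigma_A\otimes P_{CR},\qquad\hat\rho=\rho+N,\qquad\hat\omega=\sigma_A\otimes\hat\rho_{CR}.
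\]
Then $\tr N\le2\tr P\le3D_A$, and $b\hat\omega=b\omega+\frac b{1-b}\sigma_A\otimes P_{CR}\le\hat\rho$.

\emph{The inequality for $\hat\rho$.} Write $Z$, $Z^A$, $Z^C$ for the minimizers associated with $(\hat\rho,\sigma)$, and $\norm\cdot$ for $\norm\cdot_{\hat\rho,\sigma}$. The map $\Pi(W)=\id_A\otimes\tr_A[\sigma_AW]$ is the orthogonal projection onto $\NN_A$ for every $\langle\cdot,\cdot\rangle_{t,\hat\omega,\tau}$, and it sends $\NN_C$ into $\NN_{AC}$. Split
\[
Z^C-Z^A=u+v,\qquad u=\Pi(Z^C)-Z^A,\qquad v=Z^C-\Pi(Z^C).
\]
The form $Q=\langle\cdot,\cdot\rangle_{\hat\rho,\sigma}-b\langle\cdot,\cdot\rangle_{\hat\omega,\tau}$ is positive semidefinite. We have $Q(u,v)=\langle u,v\rangle_{\hat\rho,\sigma}$ and $Q(v,v)\le\norm v^2$. Also $Q(u,u)=(1-b)\norm u^2$, because the two inner products agree on $\NN_A$. The Cauchy--Schwarz inequality for $Q$ yields
\[
\norm{u+v}^2\ge\norm u^2+\norm v^2-2\sqrt{1-b}\,\norm u\,\norm v\ge b\norm v^2 .
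\]
By Lemma \ref{lem:squares}(2) on $\HH_{AR}$, the quantity $\hat G=D_A(\hat\rho_{AR}\|\sigma_{AR})$ is the squared distance from $Z^C$ to the families with values in $\NN_{AC}$, so $\hat G\le\norm v^2$. Using Lemma \ref{lem:squares}(2) again, and then Proposition \ref{prop:basic}(3),
\begin{align}
\hat G&\le\frac2b\big(\norm{Z-Z^A}^2+\norm{Z-Z^C}^2\big)=\frac4p\big(D_A(\hat\rho\|\sigma)+D_C(\hat\rho\|\sigma)\big)\notag\\
&\le\frac4p\big((1+12\kappa)D_A+D_C\big).\label{eq:Ghat}
\end{align}

\emph{Return to $\rho$.} Let $W=\log\hat\rho_{AR}-\log\hat\rho_R-\log\sigma_{AR}+\log\sigma_R$. From the definitions,
\[
G=\hat G+D_A(\rho_{AR}\|\hat\rho_{AR})-\tr[N_{AR}W].
\]
The middle term is at most $D(\rho_{AR}\|\hat\rho_{AR})\le\tr N$, by operator monotonicity of the logarithm. Next, $\hat\rho_{AR}\ge b\,\sigma_A\otimes\hat\rho_R$, and every positive operator satisfies $\sigma_{AR}\le d_A\id_A\otimes\sigma_R$. Proposition \ref{prop:basic}(2) gives $\sigma_A\ge e^{-\kappa}\id$ and $\log d_A\le\kappa$, so $W\ge(\log b-2\kappa)\id$. Therefore
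\[
G\le\hat G+\big(1+\log(1/b)+2\kappa\big)\tr N\le\hat G+\Big(\frac6p+6\kappa\Big)D_A .
\]
Together with \eqref{eq:Ghat} and $D_{AC}=G+D_C$, this shows that $pD_{AC}\le(10+54\kappa)D_A+5D_C$. To conclude, note that $\kappa\ge\log4>1$.
\end{proof}

\begin{remark}
The order $\kappa_{AC}/p$ is optimal, even for classical states without boundary. Take $p\le1/2$, $d\ge1/p$ and $\sigma(a,c)=(1-p)\delta_{ac}/d+p/d^2$ on $\{1,\dots,d\}^2$. Let $\rho$ be the point mass at $(1,1)$. Then $D_{AC}\ge\log d$, $D_A=D_C\le-\log(1-p)\le2p$ and $\kappa_{AC}\le3\log d$. Hence $K(\sigma)\ge\kappa_{AC}/(12p)$.
\end{remark}

\section{Quantum spin lattices: conditional log-Sobolev constant}\label{sec:lattice}

Let $\Lambda\subset\Z^n$ be finite, with local dimensions between $2$ and $d$. Consider a Hamiltonian $H=\sum_{F\subseteq\Lambda}h_F$, where $h_F$ is Hermitian, is supported on $F$, vanishes if $\operatorname{diam}F>r$, and satisfies $\sum_{F\ni x}\norm{h_F}_\infty\le J$ for all $x$. Let $\sigma=e^{-\beta H}/\tr e^{-\beta H}$. The heat-bath generator in a non-empty region $X\subseteq\Lambda$ is
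\[
\LL_X^*(\rho)=\sum_{x\in X}\big(\E_x^*(\rho)-\rho\big),\qquad\E_x^*(\rho)=\sigma^{1/2}\sigma_{x^c}^{-1/2}\rho_{x^c}\sigma_{x^c}^{-1/2}\sigma^{1/2},
\]
and its \emph{conditional log-Sobolev constant} \cite{clp} is
\[
\alpha_\Lambda(\LL_X^*)=\inf_\rho\frac{-\tr[\LL_X^*(\rho)(\log\rho-\log\sigma)]}{2D_X(\rho\|\sigma)} .
\]
Let $f_X(\sigma)$ be the best constant in $D_X(\rho\|\sigma)\le f_X(\sigma)\sum_{x\in X}D_x(\rho\|\sigma)$. As observed in \cite[Lemma 4]{bclpr}, data processing for the Petz map gives
\[
-\tr[\LL_x^*(\rho)(\log\rho-\log\sigma)]=D(\rho\|\sigma)-D(\E_x^*(\rho)\|\sigma)+D(\E_x^*(\rho)\|\rho)\ge D_x(\rho\|\sigma).
\]
Therefore $\alpha_\Lambda(\LL_X^*)\ge1/(2f_X(\sigma))$.

\subsection{Bounds independent of the surrounding volume}

\begin{definition}
We say that $H$ has \emph{imaginary-time evolution bounded by} $\Gamma$ if
\[
\norm{e^{sH}h_Fe^{-sH}}_\infty\le\Gamma\norm{h_F}_\infty\qquad\text{for all $F$ and all }0\le s\le\beta/2 .
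\]
\end{definition}

This holds with $\Gamma$ independent of $\Lambda$ in three standard cases. If the terms commute, then $\Gamma=1$ at every temperature. If $n=1$, it holds at every positive temperature by Araki's theorem \cite{araki,pgph}. If every term acts on at most $k$ sites and $\beta Jk<1$, it holds with $\Gamma=(1-\beta Jk)^{-1}$, because the $m$-fold commutator of $H$ with $h_F$ has norm at most $m!\,(2Jk)^m\norm{h_F}_\infty$.

\begin{theorem}\label{thm:lsi}
Suppose that $H$ has imaginary-time evolution bounded by $\Gamma$. There is a constant $c$, depending only on $n$, $d$, $r$ and $\beta J\Gamma$, such that for every non-empty $X\subseteq\Lambda$,
\[
f_X(\sigma)\le e^{c|X|},\qquad\alpha_\Lambda(\LL_X^*)\ge\tfrac12\,e^{-c|X|}.
\]
If $n\ge2$ and $X$ is the intersection of $\Lambda$ with a box whose sides have at most $l$ sites, then $|X|$ can be replaced by $l^{n-1}$ in both bounds.
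\end{theorem}

\begin{proof}
Let $V$ be the sum of some of the terms $h_F$, let $v$ be the sum of their norms, and let $\sigma^V$ be the Gibbs state of $H-V$. The operator $M(s)=e^{sH}e^{-s(H-V)}$ solves $\frac{d}{ds}M=e^{sH}Ve^{-sH}M$. By Gr\"onwall's inequality, $M(\beta/2)$ and its inverse have norm at most $e^{\beta\Gamma v/2}$. Thus $e^{-\beta(H-V)}$ lies between $e^{-\beta\Gamma v}e^{-\beta H}$ and $e^{\beta\Gamma v}e^{-\beta H}$, and after normalizing,
\begin{equation}\label{eq:cut}
e^{-2\beta\Gamma v}\sigma^V\le\sigma\le e^{2\beta\Gamma v}\sigma^V .
\end{equation}
The same inequalities hold for all marginals.

Split $X$ into non-empty parts $A$ and $C$, and put $R=\Lambda\setminus X$. First let $V$ collect the terms that meet $X$. Then $\sigma^V=d_X^{-1}\id_X\otimes\sigma^V_R$, so \eqref{eq:cut} and operator monotonicity of the logarithm give
\[
\kappa_{AC}(\sigma)\le|X|(\log d+4\beta J\Gamma).
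\]
Next let $V$ collect the terms that meet both $A$ and $\Lambda\setminus A$. Then $\sigma^V$ is a product across this cut, and $v\le J|\partial A|$, where $\partial A$ is the set of sites of $A$ within distance $r$ of $\Lambda\setminus A$. By \eqref{eq:cut},
\[
\sigma\ge e^{-6\beta J\Gamma|\partial A|}\,\sigma_A\otimes\sigma_{CR}.
\]
Theorem \ref{thm:doeblin} now yields, with $c_1=64(\log d+4\beta J\Gamma)$ and $c_2=6\beta J\Gamma$,
\begin{equation}\label{eq:rec}
f_X(\sigma)\le c_1|X|\,e^{c_2|\partial A|}\max\{f_A(\sigma),f_C(\sigma)\}.
\end{equation}

We iterate \eqref{eq:rec} down to single sites, for which $f=1$. For general $X$, halving the number of sites at each stage gives
\[
\log f_X(\sigma)\le\sum_{j:\,m_j\ge2}\big(\log(c_1m_j)+c_2m_j\big)=O(|X|),\qquad m_j=\lceil2^{-j}|X|\rceil .
\]
For a box, we bisect the $n$ coordinates in turn, skipping any cut with an empty side. During round $j\ge0$ all sides have at most $l_j=\lceil2^{-j}l\rceil$ sites, so $|\partial A|\le2nr\,l_j^{n-1}$. For $n\ge2$ we obtain
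\[
\log f_X(\sigma)\le n\sum_{j:\,l_j\ge2}\big(\log(c_1l_j^n)+2nrc_2\,l_j^{n-1}\big)=O(l^{n-1}).\qedhere
\]
\end{proof}

\begin{remark}
In particular, \cite[Assumption 2]{bclpr} holds for all commuting Hamiltonians of the above form, in every dimension and at every temperature. The order $l^{n-1}$ cannot be improved in general. Indeed, on diagonal states the heat-bath dynamics of the Ising model is Glauber dynamics, whose gap in a cube with free boundary conditions is exponentially small in $l^{n-1}$ at low temperature \cite{thomas}.
\end{remark}

\subsection{Failure of the factorization at low temperature}

For classical systems, bounded interactions are enough to bound $f_X$ in terms of $|X|$. We finish by showing that this is false for quantum systems. The reason is that quasi-factorization constants detect imaginary-time evolution.

\begin{prop}\label{prop:converse}
Let $\pi$ be a full-rank state and $U$ a unitary on a space $\HH_0$. Let $A,C$ be qubits and $\HH_R=\HH_0\otimes\mathbb C^2$. Put $\pi_{ac}=U\pi U^*$ if $a=c$, and $\pi_{ac}=\pi$ otherwise. Then the state $\sigma=\frac18\sum_{a,c}\proj{ac}\otimes\pi_{ac}\otimes\id_2$ satisfies
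\[
K(\sigma)\ge\frac12\Big(1+\norm{\pi^{-1/2}U\pi^{1/2}}_\infty^2\Big).
\]
\end{prop}

\begin{proof}
Write $\sigma=\zeta\otimes\id_2/2$. For $\mu\in(0,1)$, an operator $W$ on $\HH_{AC}\otimes\HH_0$ and small real $s$, consider the positive operator
\[
\rho^s=\begin{pmatrix}\zeta&sW\\sW^*&\mu\zeta\end{pmatrix},
\]
where the blocks refer to $\mathbb C^2$. Since $\rho^0$ and $\sigma$ differ only in their tensor factor on $\mathbb C^2$, we have $D_X(\rho^s\|\sigma)=D_X(\rho^s\|\rho^0)$ for $X\subseteq AC$. Furthermore,
\[
D(\rho^s\|\rho^0)=s^2\int_0^\infty\tr\big[W^*(\zeta+t)^{-1}W(\mu\zeta+t)^{-1}\big]\,dt+O(s^3).
\]
Divided by $\log(1/\mu)$, this integral tends to $\chi=\tr[W^*\zeta^{-1}W]$ as $\mu\to0$. The same holds after tracing out $X$, with a limit $\chi_X$ computed from $\tr_XW$ and $\tr_X\zeta$. Letting $s\to0$ and then $\mu\to0$ in the inequality defining $K(\sigma)$, we get
\[
\chi-\chi_{AC}\le K(\sigma)\,(2\chi-\chi_A-\chi_C).
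\]

Take $W=(\proj{00}-\proj{11})\otimes Y$ and write $\tilde\pi=U\pi U^*$. Then
\[
\chi=8\tr[Y^*\tilde\pi^{-1}Y],\qquad\chi_A=\chi_C=8\tr[Y^*(\pi+\tilde\pi)^{-1}Y],\qquad\chi_{AC}=0 .
\]
As $Y$ is arbitrary, $\tilde\pi^{-1}\le2K(\sigma)\big(\tilde\pi^{-1}-(\pi+\tilde\pi)^{-1}\big)$. Conjugating by $\tilde\pi^{1/2}$ and inverting gives $\id+\tilde\pi^{1/2}\pi^{-1}\tilde\pi^{1/2}\le2K(\sigma)\id$, which is the claim.
\end{proof}

\begin{cor}\label{cor:bouch}
For every $\beta>2\cdot4^{21}$ there are a bounded finite-range interaction on $\Z^2$ (not translation invariant), a set $X$ of two sites, and an increasing sequence of squares whose Gibbs states $\sigma^{(j)}$ satisfy $f_X(\sigma^{(j)})\to\infty$.
\end{cor}

\begin{proof}
Bouch \cite[Main Theorem]{bouch} constructed a translation-invariant nearest-neighbour interaction on $\Z^2$ with terms of norm one, an increasing sequence of squares with Hamiltonians $H_j$, and an observable $O$ at the origin, such that $\norm{e^{sH_j}Oe^{-sH_j}}_\infty\to\infty$ for real $s$ with $|s|>4^{21}$. Write $O$ as a finite linear combination of unitaries at the origin. Along a subsequence, one of them satisfies $\norm{e^{\beta H_j/2}Ue^{-\beta H_j/2}}_\infty\to\infty$.

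Place this model on $(2\Z)^2$, and put non-interacting qubits on the remaining sites. Let $X$ consist of two such qubits $A,C$ adjacent to the origin. Conjugate every term of the Hamiltonian by the unitary that applies $U$ at the origin when $a=c$ and does nothing otherwise. This keeps the interaction bounded and of finite range. The new Gibbs states are those of Proposition \ref{prop:converse}, with $\pi\propto e^{-\beta H_j}$, tensored with maximally mixed qubits. Tensoring the test states with the same qubits leaves $D_A$, $D_C$ and $D_{AC}$ unchanged, so the proposition applies.
\end{proof}

\section{Conclusions}

A quantum boundary changes the error in the quasi-factorization of the relative entropy. Near decoupling, the relevant parameter is $\kappa/\log(1/\eps)$ instead of $\eps$. Near conditional independence, the constant can jump. On lattices, bounded imaginary-time evolution gives local factorization uniformly in the volume, while bounded interactions alone do not. Three questions remain.

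Our two bounds do not give the same rate when $\theta$ is small. The square root in Theorem \ref{thm:upper} comes from the Cauchy--Schwarz estimate of the bracket in Lemma \ref{lem:angle}.

\begin{problem}
Is $K^*(\eps,\kappa)-1$ of order $\kappa/\log(1/\eps)$ as this ratio tends to zero?
\end{problem}

Theorem \ref{thm:lsi} makes no use of decay of correlations, and its constants deteriorate with the region.

\begin{problem}
At high temperature, is $f_X(\sigma)$ bounded uniformly in both $X$ and $\Lambda$?
\end{problem}

Finally, the entropy production at a site can be much larger than $D_x$, so Corollary \ref{cor:bouch} does not show that the conditional log-Sobolev constant degenerates.

\begin{problem}
For fixed $X$, is $\inf_\Lambda\alpha_\Lambda(\LL_X^*)>0$ for every bounded finite-range interaction and every positive temperature?
\end{problem}

\end{document}
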